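# The approximability of flow-shop scheduling with a conflict graph on a fixed number of machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-preemptive makespan minimization on a fixed number $m$ of machines, with arbitrary processing times and an arbitrary conflict graph on the jobs. The approximation ratios known so far are linear in $m$. For the flow-shop we give an $O(m^{2/3+\varepsilon})$-approximation algorithm for every $\varepsilon>0$. The exponent $2/3$ is optimal: assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, every polynomial-time algorithm has ratio $\Omega(m^{2/3}/\log^5 m)$. For identical parallel machines and for the open-shop, we show that the best ratio is $\Theta(\sqrt m)$ unless $\mathrm P=\mathrm{NP}$.

**Keywords:** Flow-shop scheduling, conflict graph, approximation algorithm, inapproximability

## 1 Introduction

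Two jobs that need the same non-sharable resource cannot run together, even when machines are free. Scheduling with conflicts records such pairs in a *conflict graph* $G=(V,E)$ on the jobs. Adjacent jobs *conflict* and may never be processed at the same time, while non-adjacent jobs *agree*. Throughout, processing times are positive, operations cannot be preempted, and $C^*_{\max}$ is the minimum makespan.

On $m$ identical machines the problem is written $Pm\mid G,p_j\mid C_{\max}$. Garey and Graham [7] showed in 1975 that list scheduling has ratio $(m+1)/2$. Even et al. [3] improved on this for two machines and processing times in $\{1,2,3\}$, and proved APX-hardness for processing times in $\{1,2,3,4\}$.

In the flow-shop $Fm\mid G,p_{ij}\mid C_{\max}$, every job has one operation on each machine and visits the machines in a common order. In the open-shop $Om\mid G,p_{ij}\mid C_{\max}$, the order is free. Running the jobs one at a time gives ratio $m$. Tellache and Boudhar [16] proved that the flow-shop problem is strongly NP-hard on two machines. For two machines, Cai et al. [1] obtained ratio $4/3$ for unit jobs, and ratio $3/2$ when $G$ is the union of two disjoint cliques. Tellache and Azerine [15] recently extended the first result to job-shops with two unit operations per job.

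To our knowledge, no ratio sublinear in $m$ was known for any of the three problems with arbitrary graphs and processing times. If $m$ is part of the input, the parallel machine problem contains graph coloring and is NP-hard to approximate within $m^{1-\varepsilon}$ [17]. We therefore ask how the best ratio grows with $m$ when the running time must be polynomial for each fixed $m$. We determine the exponent in all three cases.

| Problem | Ratio achieved | Lower bound | Assumption for the lower bound |
|---|---|---|---|
| $Pm$, $Om$ | $O(\sqrt m)$ | $\Omega(\sqrt m)$ | $\mathrm P\ne\mathrm{NP}$ |
| $Fm$ | $O(m^{2/3+\varepsilon})$ | $\Omega(m^{2/3}/\log^5m)$ | Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

The bound $\Omega(\sqrt m)$ also holds for the flow-shop under $\mathrm P\neq\mathrm{NP}$. The results are asymptotic in $m$ and do not improve the two-machine ratios.

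Cai et al. cover the jobs by paths, each of which guarantees some parallelism. We cover them by nested structures that we call towers. Towers are found by a recursive greedy search, in the spirit of [2], and are combined with the random delays of [10, 14]. The lower bounds start from theorems of Feige [5] and of Guruswami et al. [8]. They also borrow widely separated operation lengths from [6, 12], recursive composition of covering instances from Halperin and Krauthgamer [9], and sample compression from [11].

Section 2 presents the algorithms. Section 3 proves the $\Omega(\sqrt m)$ bound, and Section 4 builds on it to prove the flow-shop bound. Section 5 concludes. Logarithms are to base 2, and $[r]=\{1,\dots,r\}$.

## 2 Approximating $Fm\mid G,p_{ij}\mid C_{\max}$

We begin with some terminology. Time intervals are half-open. Suppose the operation lengths are totally ordered by divisibility. A schedule is *aligned* if every operation starts at a multiple of its length. Any two of its intervals are then nested or disjoint.

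Every schedule can be aligned at the price of doubling the makespan: stretch time by 2, and shrink each operation to an aligned subinterval of its original length. An aligned interval whose length is a power of two is *dyadic*.

### 2.1 Scheduling chains by towers

A *chain system* is a set of chains with a conflict graph on them. A chain is a sequence of operations to be run in order, and each operation $x$ has a length $q(x)$ that is a power of two. There are no machines.

The operations of each chain $j$ are partitioned into at most $\tau$ *kinds*, and operations of the same kind have the same length. Each operation has a *weight* $\omega(x)>0$ and a *gain* $g(x)$. All kinds of chain $j$ have the same total weight $w_j$. We require three conditions.

- **(a)** $g(x)\ge q(x)$, and $g(x)\ge\omega(o)$ for every $o\in\mathrm{kind}(x)$.
- **(b)** If $x'$ is the successor of $x$ and $A$ is any set of consecutive operations of their chain, then $\omega(A\cap\mathrm{kind}(x))-\omega(A\cap\mathrm{kind}(x'))\le g(x)$. If $x$ is last, the second term is zero.
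- **(c)** The total gain of chain $j$ is at most $\Lambda w_j$.

The following procedure takes a set $R$ of chains, a length $\ell$ and a real number $d>0$. It continues each chain from its next unprocessed operation.

> **Tower**$(R,\ell,d)$. Try in turn each nonempty set $F\subseteq R$ of at most $\lceil d\rceil$ pairwise agreeing chains whose next operations have length $\ell$. Fail if all trials fail.
>
> **Step 1.** Start these operations at time 0. Let $\gamma\ell$ be their total gain. Let $R'$ consist of the chains of $R\setminus F$ that agree with all of $F$.
>
> **Step 2.** While the total gain is below $d\ell$ and the sub-towers have total length below $\ell$, find an operation length $\ell'<\ell$ for which Tower$(R',\ell',d-\gamma)$ succeeds. Run these sub-towers back to back from time 0. If no $\ell'$ succeeds, undo the trial.
>
> **Step 3.** Return this *tower*. Its length is the larger of $\ell$ and the total length of its sub-towers.

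**Lemma 2.1.** *A returned tower has length $L\le2\ell$ and gain at least $dL/2$, and runs at most $\lceil d\rceil$ operations at a time. With $N$ operations, the procedure takes $N^{O(\lceil d\rceil)}$ steps.*

*Proof.* We use induction on $\lceil d\rceil$. By (a), $\gamma\ge|F|\ge1$. This gives the bound on simultaneous operations. It also gives the running time, since each trial makes $O(N^2)$ recursive calls.

Each sub-tower has length at most $2\ell'\le\ell$, so $L\le 2\ell$. If the gain reaches $d\ell$, it is at least $dL/2$. Otherwise the sub-towers have total length $L$, and the gain is at least $\gamma\ell+(d-\gamma)L/2\ge dL/2$. ∎

The next notions are used only in the analysis. A *layout* of length $T$ assigns to each operation $o$ a dyadic interval $I(o)\subseteq[0,T)$ of length $q(o)$, so that the intervals of each chain are disjoint and in order. Conflicting chains may overlap in a layout.

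We say that $o$ *covers* $o'$ if their chains conflict and $I(o')\subseteq I(o)$. Fix an integer $K\ge0$. An operation is *crowded* if more than $K$ operations cover it. Let $Z$ be the total weight of the crowded operations, and put $K'=2\tau K+1$.

**Lemma 2.2.** *Let $R$ be the set of unfinished chains at some moment. If Tower$(R,\ell,d)$ fails for every $\ell$, then*
$$w(R):=\sum_{j\in R}w_j\le 2Z+2(d^2+K'd)T .$$

*Proof.* Consider all operations of the chains in $R$, including those already processed. Call $o$ *bad* if it is crowded, or if the non-crowded operations that it covers weigh more than $2\tau K\,\omega(o)$. The total weight is at most $\tau w(R)$, and each non-crowded operation is covered at most $K$ times. So the bad operations weigh at most $Z+w(R)/2$. The set of bad operations stays fixed below.

At any later moment, call an operation *usable* if it has the kind of the next operation of its chain. For $S\subseteq R$ and a dyadic interval $D$, consider the operations $o$ of $S$ with $I(o)\subseteq D$. Let $\Phi(S,D)$ be the weight of the usable ones minus the weight of the bad ones. Only usable operations that are not bad contribute positively; call them *good*.

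*Claim.* At any moment and for any $d>0$, if $\Phi(S,D)\ge(d^2+K'd)|D|$, then Tower$(S,\ell,d)$ succeeds for some $\ell\le|D|$.

We use induction on $|D|$. The claim is vacuous if $D$ is shorter than all operations. If no good operation of $S$ has interval exactly $D$, then one half of $D$ satisfies the hypothesis, and we are done.

Otherwise put $\ell=|D|$. Greedily choose good operations with interval $D$ whose chains pairwise agree, and let $F$ be the set of these chains. Their next operations have length $\ell$; let $\gamma\ell$ be their total gain. If $\gamma$ reaches $d$, stop choosing. Then $|F|\le\lceil d\rceil$ and the trial with $F$ succeeds at once.

So assume that the choice is maximal and $\gamma<d$. Let $S'$ be the set formed in Step 1, and let $\Phi'$ be the sum of $\Phi(S',\cdot)$ over the two halves of $D$. Every good operation counted in $\Phi(S,D)$ but not in $\Phi'$ is chosen or is covered by a chosen operation. Chosen operations are not bad, so by (a) the loss is at most
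$$\sum_{o\text{ chosen}}K'\omega(o)\le K'\gamma\ell .$$

The operations of a chain whose intervals lie properly inside $D$ are consecutive. By (b), $\Phi'$ therefore decreases during Step 2 by at most the gain of the sub-towers. That gain is below $(d-\gamma)\ell$ whenever another sub-tower is needed. At each such moment,
$$\Phi'/\ell\ \ge\ d^2-(d-\gamma)+K'(d-\gamma)\ \ge\ (d-\gamma)^2+K'(d-\gamma),$$
because $\gamma\ge1$. Induction, applied to one half of $D$, supplies the next sub-tower. This proves the claim.

The maximal intervals of the layout are disjoint and have total length at most $T$. Their values $\Phi(R,\cdot)$ sum to at least $w(R)/2-Z$. The claim now gives the lemma. ∎

> **Algorithm A**$(h)$, for a power of two $h$. For $d=h,h/2,\dots,1$: as long as Tower$(R,\ell,d)$ succeeds for some $\ell$, where $R$ is the set of unfinished chains, append that tower to the schedule.

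**Lemma 2.3.** *Algorithm A finishes all chains. With $w=\sum_jw_j$, its makespan is at most*
$$\Lambda\left(2w/h+8Z+16hT+8K'T\log h\right).\tag{1}$$

*Proof.* For $d=1$, any next operation is a tower by itself, so all chains finish. By Lemma 2.1 and (c), stage $h$ takes time at most $2\Lambda w/h$. A stage $d<h$ starts after stage $2d$ has failed. By Lemma 2.2 it takes time at most
$$\frac{2\Lambda}d\left(2Z+2(4d^2+2K'd)T\right).$$
Summing over $d$ gives (1). ∎

### 2.2 Parallel machines and the open-shop

**Theorem 2.4.** *For fixed $m$, the problems $Pm\mid G,p_j\mid C_{\max}$ and $Om\mid G,p_{ij}\mid C_{\max}$ admit polynomial-time $O(\sqrt m)$-approximation algorithms.*

*Proof.* Round the lengths up to powers of two. On parallel machines, make each job a one-operation chain. In the open-shop, make each operation a chain. Two such chains conflict if they share a job or a machine, or if their jobs conflict. Set $g=\omega=q$, so that $\tau=\Lambda=1$ and $w\le2mC^*_{\max}$.

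An aligned optimal schedule of the rounded instance is a layout with $T=4C^*_{\max}$ and $K=Z=0$. Let $h$ be the largest power of two not exceeding $\sqrt m$. Algorithm A runs at most $h\le m$ operations at a time, so its schedule is feasible. The bound (1) is $O(\sqrt m)\,C^*_{\max}$. ∎

### 2.3 The flow-shop

In a flow-shop only the next operation of a job is available. Conflicts, however, are between jobs, so that operation can take the place of any equally long operation of the same job. Kinds let us exploit this.

Fix an integer $t\ge1$. Let $B\ge2$ be the least power of two that is at least $m^{1/t^2}$, and let $W=B^t$. Then $W^t\ge m$.

**Lemma 2.5.** *Suppose a chain has at most $m$ operations, with at most $2t^2+1$ distinct lengths. We can compute kinds, weights and gains satisfying (a)–(c) such that $w_j$ is the total length of the chain, $\tau$ depends only on $t$, and $\Lambda=1+2\tau W^2$.*

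*Proof.* Make the operations, in order, the leaves of a tree in which all leaves have depth $t$ and each node has at most $W$ children. The *type* of a leaf is its length. The type of an inner node records which types occur among its children and, for each of these, the value $\lfloor\log_B(\text{number of such children})\rfloor\in\{0,\dots,t\}$.

The *kind* of a node is the sequence of types on the path from the root to it. The number of kinds, over all depths, is bounded by some $\tau=\tau(t)$.

Give the root weight $w_j$. Give a child of $z$ the weight $\omega(z)$ divided by the number of children of $z$ that have its type. Nodes of the same kind have the same child types, with multiplicities within a factor $B$. Hence every kind that occurs has total weight $w_j$, and weights within a kind differ by a factor of at most $B^t=W$.

Let $z_x$ be the lowest common ancestor of $x$ and its successor $x'$, or the root if $x$ is last. Define
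$$g(x)=q(x)+2W\omega(z_x).$$
Condition (a) holds because $\omega(x)\le\omega(z_x)$.

Condition (b) is clear if $x$ is last. Otherwise, every leaf of $\mathrm{kind}(x)$ or $\mathrm{kind}(x')$ lies below a node $z$ of $\mathrm{kind}(z_x)$. Below each such $z$, both kinds have total weight $\omega(z)$. A set of consecutive leaves partly contains at most two of these subtrees, so the difference in (b) is at most $2W\omega(z_x)$.

Finally, each node equals $z_x$ for at most $W$ operations $x$, and all nodes together weigh at most $\tau w_j$. This gives (c). ∎

Let $\Delta$ be the least power of two that is at least $m^{1/3}$. Split the machines into at most $\Delta$ consecutive *zones*, each of at most $\Delta^2$ machines.

> **Algorithm B.**
>
> **Step 1.** For each job, of total length $P_j$, raise every operation length to at least $P_j/m^2$. Then round it up to a power of $B$.
>
> **Step 2.** Choose uniform, 3-wise independent delays $\delta_j\in\{0,\dots,\Delta-1\}$. The operations of job $j$ in zone $i$ form a chain of *phase* $\delta_j+i$. Two chains of a phase conflict if their jobs conflict or their zones coincide.
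>
> **Step 3.** Schedule the phases in order, each by Lemma 2.5 and Algorithm A$(\Delta)$.

**Theorem 2.6.** *For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that, for every fixed $m$, the problem $Fm\mid G,p_{ij}\mid C_{\max}$ admits a deterministic polynomial-time $c_\varepsilon m^{2/3+\varepsilon}$-approximation algorithm.*

*Proof.* The chains of a job lie in increasing phases. Simultaneous operations belong to agreeing jobs and to different zones. So the schedule is feasible. After Step 1 each job has at most $2t^2+1$ distinct lengths, so Lemma 2.5 applies.

Raising the lengths adds at most $\sum_jP_j/m\le C^*_{\max}$ in total. The optimum grows by no more than this, since we can insert the extra time inside the operation concerned and prolong whatever is running then. Rounding costs a factor $B$, and alignment a factor 2.

The rounded instance thus has an aligned schedule of length at most $T=4BC^*_{\max}$. We use it as the layout of every phase. The operations have total length $Q\le2BmC^*_{\max}$ and total weight at most $\tau Q$.

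Take $K=2\Delta$ and fix an operation $o'$. Conflicting jobs do not overlap in the layout. So $o'$ can be covered only by other operations of its zone whose intervals contain $I(o')$. There are fewer than $\Delta^2$ of these, and they belong to distinct other jobs.

Given the delay of the job of $o'$, these operations fall in its phase pairwise independently, each with probability $1/\Delta$. The number that do so has mean and variance at most $\Delta$. By Chebyshev's inequality, $o'$ is crowded with probability at most $1/\Delta$. Hence the values $Z$ of all phases have expected sum at most $\tau Q/\Delta$.

Summing (1) over fewer than $2\Delta$ phases, the expected makespan is
$$O\!\left(\Lambda\tau\,\bigl(Q/\Delta+\Delta^2T\log(2\Delta)\bigr)\right)=O_t\!\left(m^{2/3+3/t}\log(2m)\right)C^*_{\max}.$$
Choose $t>3/\varepsilon$. For $n$ jobs, polynomials of degree at most two over a field of characteristic two give a 3-wise independent sample space of size $O((n+\Delta)^3)$. We try all its points and keep the best schedule. ∎

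## 3 Inapproximability of $Pm\mid G,p_j\mid C_{\max}$

We use Feige's theorem [5] in the form proved in [4, Proposition 3.2].

**Theorem 3.1** ([4, 5]). *Fix $0<\varepsilon<1/e$. Given a set $U$, an integer $k$ and a family $\mathcal F$ of subsets of $U$, each of size $|U|/k$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ members of $\mathcal F$ partition $U$.*
- *No: for every $\beta\le2$, any $\beta k$ members cover at most a fraction $1-e^{-\beta}+\varepsilon$ of $U$.*

For $\beta\ge 0$, the function $\varphi(\beta)=2\beta/(2+\beta)$ is increasing, concave and 1-Lipschitz. It is at least $1-e^{-\beta}$, and it is at least 1 when $\beta\ge2$.

Let $u$ be uniform in $U$. Consider events $E_i=\{u\in S_i\}\cap A_i$, where $S_i\in\mathcal F$ and the $A_i$ depend only on randomness independent of $u$. Conditioning on that randomness and using Jensen's inequality gives, in the No case,
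$$\Pr\Big[\bigcup_iE_i\Big]\le\varphi\Big(\sum_i\Pr[E_i]\Big)+\varepsilon.\tag{2}$$

**Lemma 3.2.** *Fix $r\ge2$ and put $\varepsilon=r^{-3}$. From an instance of Theorem 3.1 we can construct in polynomial time a job set $X$ with a conflict graph, as follows. The set $X$ consists of $r^2$ levels. Level $\ell$ is a clique of $1/p_\ell$ jobs of length $p_\ell$, and $p_{\ell+1}$ divides $p_\ell$.*

- *In the Yes case, $X$ has a conflict-free schedule of makespan 1.*
- *In the No case, if a subset of $X$ has an aligned conflict-free schedule within an interval of length $C$, then its total length is at most $(5r-2)C$.*

*Proof.* Each job will carry an encrypted choice of members of $\mathcal F$, which restricts the shorter jobs that may run beside it. Encryption lets every job be used in the Yes case. Two simultaneous jobs of the same block will determine the key, and this commits the schedule to a choice.

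*Construction.* Write the levels as pairs $(b,i)\in[r]^2$ in lexicographic order, and call $b$ the *block*. Let $\Omega_1$ be a single point. Given $\Omega_b$, we define the following objects.

- A *box* of $\Omega_b$ is a product set with a member of $\mathcal F$ in each $U$-coordinate and a single value in every other coordinate. All boxes have the same size $n_b$.
- A *message* of level $(b,i)$ is a tuple $(B,z,S_1,\dots,S_i)$, where $B$ is a box of $\Omega_b$, $z\in[n_b]$ and $S_1,\dots,S_i\in\mathcal F$.
- $\Gamma_b$ is the cyclic group whose order is the number of messages of level $(b,r)$. For each level of block $b$, fix a surjection $\mathrm{dec}$ from $\Gamma_b$ onto its messages.
- $\Omega_{b+1}=\Omega_b\times[n_b]\times\Gamma_b^r\times U^r$.

For fixed $r$, all these sets have polynomial size.

A message of level $(b,i)$ and a *key* $\kappa\in\Gamma_b^r$ define the *cell*
$$B\times\{z\}\times\{\kappa\}\times S_1\times\dots\times S_i .$$
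We regard it as a subset of $\Omega_c$, for any $c>b$, by leaving the later coordinates free. Its uniform measure is
$$p_{(b,i)}=1/\big(|\Omega_b|\,|\Gamma_b|^r\,k^i\big).$$
These numbers have the required divisibility because $k$ divides $|U|$.

The jobs of level $(b,i)$ are the triples $J=(\alpha,y,t)\in\Omega_b\times\Gamma_b^r\times[k]^i$. We call $\alpha$ the *address* of $J$. A key $\kappa$ *fits* $J$ if it equals $y$ outside position $i$. In that case, $C(J,\kappa)$ is the cell with key $\kappa$ and message $\mathrm{dec}(y_i-\kappa_i)$. The conflicts are as follows.

- Jobs of the same level conflict.
- Jobs of different levels of the same block agree.
- A job $J$ agrees with a job of a later block exactly when the address of the latter lies in $C(J,\kappa)$ for some key $\kappa$ that fits $J$.

*The Yes case.* Let $P_1,\dots,P_k\in\mathcal F$ partition $U$. Consider only the cells whose $U$-factors are among these sets. At each level they partition $\Omega_{r+1}$, and each partition refines the previous one. We can therefore give each cell a subinterval of $[0,1)$, of length equal to its measure, preserving inclusion and disjointness.

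Take the cell with key $\kappa$ and message $(B,z,P_{t_1},\dots,P_{t_i})$. In its interval, run the job $(\alpha,y,t)$, where $\alpha$ is the $z$-th point of $B$, and $y$ is obtained from $\kappa$ by adding a fixed preimage of the message in position $i$. The pair $(\alpha,t)$ determines the message, and then $y$ determines $\kappa$. So every job is run exactly once.

If jobs of different blocks overlap, their cells are nested. The box of the later-block job, and hence its address, then lies in the cell of the other job. So the two jobs agree.

*The No case.* Fix a schedule as in the statement. If two jobs overlap, the one of the later level is *inside* the other. Call a job $J$ *pinned* if it is inside another job of its block.

At most one key fits both of these jobs, since they leave different positions free. So there is a cell $C(J)$ of the level of $J$ that contains the address of every later-block job inside $J$. (If no key fits both, there is no such job, and any cell will do.)

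The *rank* of a job is the number of pinned jobs of earlier blocks that contain it. At any time, at most $3r-1$ running jobs have rank at most $r$. To see this, take the one of the latest level among them. Its block has at most $r$ running jobs. The earlier blocks have at most $r$ pinned running jobs in all, and at most one unpinned running job each.

To bound the jobs of larger rank, fix a level in some block $c$. The pinned jobs of the blocks before $c$ form a forest under inclusion. For a child $H$ of $J$, obtain $C(H|J)$ from $C(H)$ by freeing all coordinates that cells of the level of $J$ constrain. Its measure is $p_H/p_J$. Define subsets of $\Omega_c$ by
$$Y_0(J)=\Omega_c,\qquad Y_d(J)=\bigcup_{H\text{ child of }J}\big(C(H|J)\cap Y_{d-1}(H)\big).$$
The set $Y_d(J)$ depends only on coordinates after those constrained by $C(J)$.

Put $f_0=1$ and $f_d=\varphi(f_{d-1})+\varepsilon$. We show by induction that $Y_d(J)$ has measure at most $f_d$. By independence, the term for $H$ has measure at most $f_{d-1}p_H/p_J$. The children are disjoint in time, so these measures sum to at most $f_{d-1}$. Let $u$ be the first $U$-coordinate not constrained by $C(J)$. Every term restricts $u$ to a member of $\mathcal F$ and does not otherwise depend on $u$. Thus (2) completes the induction.

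A job of the fixed level and of rank greater than $r$ has its address in $C(J)\cap Y_r(J)$ for some root $J$. The roots are disjoint in time, so these addresses have measure at most $\sum_Jp_Jf_r\le Cf_r$. The jobs of this level with a given address have total length $1/|\Omega_c|$. Hence those of rank greater than $r$ have total length at most $Cf_r$.

Since $\varphi(2/(d+1))=2/(d+2)$, we have $f_d\le2/(d+2)+d\varepsilon$. Summing over all $r^2$ levels, the total scheduled length is at most
$$\Big(3r-1+\frac{2r^2}{r+2}+1\Big)C\le(5r-2)C.\qquad∎$$

**Theorem 3.3.** *For every fixed $m\ge100$, it is NP-hard to approximate each of $Pm\mid G,p_j\mid C_{\max}$, $Om\mid G,p_{ij}\mid C_{\max}$ and $Fm\mid G,p_{ij}\mid C_{\max}$ within $\lfloor\sqrt m\rfloor/10$.*

*Proof.* Apply Lemma 3.2 with $r=\lfloor\sqrt m\rfloor$. In the Yes case, running level $\ell$ on machine $\ell$ gives makespan 1. In the No case, alignment shows that the makespan is at least
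$$\frac{r^2}{10r-4}>\frac r{10}\Big(1+\frac1{3r}\Big).$$

For the shops, give a job of level $\ell$ an operation of length $p_\ell$ on machine $\ell$. Let all other operations have total length at most $1/(3r)$. In the Yes case they are run one at a time, before or after the main schedule as the machine order requires. The bound in the No case is unchanged. ∎

## 4 Inapproximability of $Fm\mid G,p_{ij}\mid C_{\max}$

We now take many copies of $X$, called sites, and let each flow-shop job visit $r$ of them. Each element of a site is visited by $r$ jobs. In the Yes case these jobs can be served together. In the No case the order of their operations prevents this, which costs a further factor of almost $r$.

### 4.1 The construction

**Theorem 4.1** (Guruswami et al. [8]). *Fix $N$, a payoff function $P$ from the permutations of $[N]$ to $[0,1]$, and $\eta>0$. An instance is a weighted family of $N$-tuples of distinct variables. The value of a linear order of the variables is the average payoff of the permutations it induces on the tuples. Under the UGC, it is NP-hard to distinguish instances in which some order has value at least $\max P-\eta$ from those in which every order has value at most $\mathbb EP+\eta$. Here $\mathbb EP$ is the payoff of a uniformly random permutation.*

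Let $m$ be large, and set
$$r=\lfloor m^{1/3}\rfloor,\qquad M=r^2,\qquad K=\lfloor r/\log^5r\rfloor,\qquad D=\lceil12\log^2r\rceil .$$
Let $\mathcal R$ be the set of $r\times4$ matrices over $\mathbb Z_M$, and let $\gamma=1/(3r^3|\mathcal R|)$. All $o(\cdot)$ terms refer to $r\to\infty$ and are uniform in the instance.

Let $N\ge2^D$ be a multiple of $r$, and cut each $N$-tuple into $r$ equal consecutive *parts*. A tuple is *balanced* under an order if, for every initial segment of the order, the fractions of any two parts lying in that segment differ by at most $\gamma$. By the Glivenko–Cantelli theorem, we can choose $N$ so that a random order leaves a tuple unbalanced with probability at most $\gamma/8$.

Apply Theorem 4.1 with $\eta=\gamma/8$. The payoff is 1 for an increasing tuple, $1/2$ for any other unbalanced tuple, and 0 for a balanced tuple. Round the weights to obtain a multiset of polynomial size, changing fractions by at most $\gamma/2$. Then replace each tuple by all $r$ cyclic rotations of its parts. The resulting multiset $\mathcal E$ satisfies the following.

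- *Yes:* under some order, all but a fraction $\gamma$ of the tuples consist of at most two increasing runs.
- *No:* under every order, at most a fraction $\gamma$ of the tuples are unbalanced.

From one SAT formula we build both $\mathcal E$ and the set $X$ of Lemma 3.2, so that both are Yes instances or both are No instances. We call the elements of $X$ *tasks*, and write $p_x$ for the length of task $x$. Name the first $rM\le m$ machines by the pairs $(s,c)\in[r]\times\mathbb Z_M$, in order of increasing $s$.

**Jobs.** For a task $x$ of level $\ell\in[M]$, consider the following experiment. Choose $e\in\mathcal E$ and $a\in\mathbb Z_M^r$ uniformly. Then, independently for each $s\in[r]$, form a *label* $\lambda_s=(v_s,R^s)$:

- Choose $v_s$ uniformly from part $s$ of $e$.
- Start with a uniform matrix $R^s\in\mathcal R$. In each row $s'\ne s$, overwrite a uniformly chosen entry by $a_{s'}$. In row $s$, overwrite the first entry by $a_s-\ell$.

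For each of the equally likely sequences of random choices, create $\Xi$ jobs of task $x$. Here $\Xi$ is a sufficiently large polynomial in $|\mathcal E|+|X|$. Every task receives the same number $n$ of jobs.

For each $s\in[r]$, such a job has a *main operation* of *stage* $s$, with label $\lambda_s$ and length $p_x$, on machine $(s,a_s)$. All other operations of the instance are tiny, with total length at most 1.

**Sites.** The matrix $R^s$ is uniform and independent of $v_s$. Because of the rotations, the distribution of $v_s$ does not depend on $s$. So the number $n_\lambda$ of main operations with label $\lambda$ is the same for every task and every stage. It is a multiple of $\Xi$.

Create $n_\lambda$ *sites* with label $\lambda$, which gives $n$ sites in all. Independently for each task, stage and label, match the corresponding main operations to these sites by a uniformly random bijection. The site matched to an operation is its *home*. The $r$ homes of a job are distinct.

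**Conflicts.** Join each job to its homes in a bipartite graph. A job is *spoiled* if it lies on a cycle of length 4 or 6. Two jobs agree exactly when neither is spoiled, they have a common home, and their tasks are equal or agree in $X$.

Exploring this graph to distance 3 from a job exposes $O(r^3|X|)$ edges. Each new endpoint is uniform among at least $\Xi/2$ candidates. So the job is spoiled with probability $O(r^6|X|^2/\Xi)$. All main operations have total length $rMn$. For large $\Xi$, Markov's inequality shows that those of spoiled jobs have total length at most $n$, with probability at least $0.9$.

### 4.2 Sites must be visited many times

Throughout this subsection we are in the No case. Suppose each site has a list of real numbers, which we think of as visiting times. For an interval $J$, let $h(\lambda,J)$ be the fraction of the sites with label $\lambda$ whose list meets $J$.

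**Lemma 4.2.** *Fix a task, and give the sites pairwise disjoint lists of $K$ numbers each. For every pair $(e,a)$, we can cut the real line into $r$ intervals, called windows, so that the average over the jobs of the task of*
$$\max_{J_1\le\dots\le J_r}\ \sum_{s=1}^rh(\lambda_s,J_s)\tag{3}$$
*is $o(r)$. The maximum is over non-decreasing sequences of windows of the job's pair $(e,a)$.*

*Proof.* We first prove two inequalities, with all norms taken under uniform probability measures. For $f:\mathcal R\to\mathbb R$, let $A_sf(a)=\mathbb E[f(R^s)\mid a]$. Define $Af(a)$ in the same way, but with a uniformly chosen entry overwritten by $a_{s'}$ in *every* row $s'$. With $q=2+1/\log M$, we claim that
$$\sum_s\|(A_s-A)f\|_2^2\le4\|f\|_2^2\qquad\text{and}\qquad\|Af\|_q\le\|f\|_2 .\tag{4}$$

The operator $A$ is the $r$-th tensor power of a one-row operator that preserves means. This operator averages the conditional expectations given each of four independent entries. So it shrinks the squared norm of a mean-zero function by a factor of at least 4. In row $s$, the operator $A_s-A$ kills constants, has mean-zero image, and has norm at most 2.

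Let $f=\sum_{S\subseteq[r]}f_S$ be the orthogonal (Efron–Stein) decomposition by rows. Then
$$\|(A_s-A)f\|_2^2\le\sum_{S\ni s}4\cdot4^{1-|S|}\,\|f_S\|_2^2 .$$
Summing over $s$ gives the first inequality in (4).

Let $T_\rho$ be the noise operator on $\mathbb Z_M^r$, which keeps each coordinate with probability $\rho$ and otherwise resamples it. Then $AA^*=T_{1/4}$, so $\|A^*g\|_2=\|T_{1/2}g\|_2$. The general hypercontractivity theorem [13, Chapter 10] states that $\|T_\rho g\|_2\le\|g\|_{q/(q-1)}$ whenever $\rho\le(q-1)^{-1/2}M^{1/q-1/2}$. This condition holds for $\rho=1/2$. Duality gives the second inequality in (4).

*Comparing the parts of a tuple.* Fix $e$. Let $\nu_R(J)$ be the expected number of list entries in $J$ at a uniform site with label $(v,R)$, where $v$ is uniform in $e$. Define $\nu^s_R$ likewise with $v$ uniform in part $s$. Each $\nu_R$ has mass $K$ and atoms of size at most $1/N$. Let $\xi(e)$ be the maximum of $|\nu_R^s(J)-\nu_R(J)|$ over all $R$, $s$ and intervals $J$.

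Fix $R$ and $i\in[K]$. For each variable $v$, choose a random site with label $(v,R)$, and order the variables by the $i$-th list entries of these sites. On a balanced tuple, a part and the whole tuple differ by at most $2\gamma$ on any interval. At most a fraction $\gamma$ of the tuples are unbalanced. Averaging over the chosen sites, and summing over $i$ and $R$, gives
$$\mathbb E_e\,\xi(e)\le3\gamma K|\mathcal R|\le1/r .$$

*Choosing the windows.* Given $(e,a)$, the map $J\mapsto A[R\mapsto\nu_R(J)](a)$ is a measure of mass $K$ with atoms of size at most $1/N$. Cut the line into $r$ windows, each of measure at most $2K/r$.

Independently of $a$, also cut the line into $2^D$ *leaves*, each of mass at most $2K/2^D$ under $\mathbb E_R\nu_R$. Let $\mathcal I$ be the family of intervals given by the nodes of a complete binary tree over these leaves. Put $f_J(R)=\min\{1,\nu_R(J)\}$, which is subadditive in $J$. Since $\|f_I\|_2^2\le\mathbb E_R\nu_R(I)$, we have
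$$\sum_{I\in\mathcal I}\|f_I\|_2^2\le(D+1)K .$$

A window $J$ is covered by at most $2D$ disjoint members of $\mathcal I$ contained in it, together with at most two leaves. Subadditivity and the Cauchy–Schwarz inequality give $\mathbb E[h(\lambda_s,J)\mid e,a]\le b_s(e,a)$, where
$$b_s(e,a)=\xi(e)+\frac{2K}r+2\max_{\text{leaves }I}Af_I(a)+\Big((2D+2)\sum_{I\in\mathcal I}\big((A_s-A)f_I(a)\big)^2\Big)^{1/2}.$$

By the second inequality in (4),
$$\mathbb E_a\max_{\text{leaves }I}\big(Af_I(a)\big)^q\le2^D(2K/2^D)^{q/2}\le r^{-3/2}.$$
So the maximum over leaves has expectation at most $r^{-1/2}$. By the first inequality in (4) and Cauchy–Schwarz, the last terms of $b_1,\dots,b_r$ have expected sum $O(D\sqrt{rK})=o(r)$. Therefore $\mathbb E_{e,a}\sum_sb_s(e,a)=o(r)$.

*Taking the maximum.* Given $(e,a)$, the labels are independent, and there are at most $4^r$ non-decreasing sequences of windows. For each sequence and each $\theta>0$,
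$$\mathbb E\exp\Big(\theta\sum_sh(\lambda_s,J_s)\Big)\le\exp\Big(e^\theta\sum_sb_s(e,a)\Big),$$
because $0\le h\le1$. By Jensen's inequality, the conditional expectation of (3) is at most $(r\ln4+e^\theta\sum_sb_s)/\theta$. Its average is thus at most $(r\ln4)/\theta+o(r)$ for every fixed $\theta$, which proves the lemma. ∎

A *service* for a task gives each site a list of at most $K$ real numbers. It also assigns to at least $3/4$ of the $rn$ main operations of the task a number from the list of their home. The assigned numbers must increase strictly along each job.

**Lemma 4.3.** *With probability at least $0.9$ over the choice of homes, no task has a service.*

*Proof.* Fix a task and a small absolute constant $\delta>0$. Suppose a service exists. By perturbing and padding, assume that its lists are disjoint and have size $K$. Take the windows of Lemma 4.2. Give each main operation a window, non-decreasing along each job, so that every assigned number lies in the window of its operation.

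For a finite set $L$ and a label $\lambda$, let $\beta_s(\lambda,L)$ be the fraction of the task's stage-$s$ operations with label $\lambda$ whose windows meet $L$. Call a site with label $\lambda$ *exceptional* if some set $L$ of at most $K$ points has both of these properties:

- $L$ meets the windows of at least $r/2$ of the task's $r$ operations that have this site as home.
- $\sum_s\beta_s(\lambda,L)\le\delta r$.

Take $L$ to be the site's own list. At least half of the sites have the first property. By double counting and Lemma 4.2, the sum of $\sum_s\beta_s$ over all sites is $o(rn)$. So at least $n/4$ sites are exceptional.

We show that this is unlikely for all choices of windows at once. Whether a site is exceptional depends only on the homes, the relative order of the window endpoints, and the window sequences of the jobs. There are at most $E=r|\mathcal E|M^r$ endpoints. So there are at most $E^E4^{rn}$ choices for the last two items. Fix one.

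Suppose first that each site draws, independently for each stage, a uniform operation with its label. Let $L$ show that a site is exceptional. For each point of $L$ that lies in one of the site's windows, intersect all of the site's windows that contain it. Each such intersection equals the intersection of two of these windows.

So at most $2K$ stages, which can be listed in at most $r^{2K}$ ways, determine all these intersections. Fix such a list and reveal its draws. Any window containing one of the intersections meets $L$, and each of the site's windows that meets $L$ contains one of them.

For the list to work, at least $r/2-2K\ge r/4$ of the remaining draws must therefore have a window containing an intersection, while these independent events have total probability at most $\delta r$. With $u=\lceil r/4\rceil$, this has probability at most $(\delta r)^u/u!\le(4e\delta)^{r/4}$. Since $r^{2K}\le2^r$, each site is exceptional with probability at most $2^r(4e\delta)^{r/4}$, independently of the others.

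The true distribution of homes arises by conditioning these draws on being bijective. That event has probability $\prod_\lambda(n_\lambda!/n_\lambda^{n_\lambda})^r\ge e^{-rn}$. Hence a service exists with probability at most
$$E^E\,(4e)^{rn}\,2^n\left(2^r(4e\delta)^{r/4}\right)^{n/4}\le E^E\,2^{-n},$$
if $\delta$ is small enough. Since $n\ge\Xi$ and $E$ does not depend on $\Xi$, a union bound over the tasks completes the proof. ∎

### 4.3 The gap in the makespan

**Theorem 4.4.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $m$, no polynomial-time algorithm approximates $Fm\mid G,p_{ij}\mid C_{\max}$ within $c\,m^{2/3}/\log^5m$.*

*Proof.* For fixed $m$, the construction takes randomized polynomial time. Each of the two bounds below holds with probability at least $0.9$.

*The Yes case.* Set aside the spoiled jobs and the jobs whose tuple has more than two increasing runs. Their main operations have total length at most $n+\gamma rMn\le2n$. Run these jobs one at a time.

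Order the sites by the variables in their labels, and go through this order twice. Every remaining job finds its homes, in the correct order, among these $2n$ visits. In each visit, follow the makespan-1 schedule of $X$. During the interval of task $x$, run all main operations of task $x$ that are due at this visit.

Simultaneous jobs agree. At a site with matrix $R$, an operation of stage $s$ and level $\ell$ uses machine $(s,R_{s,1}+\ell)$, so simultaneous operations use different machines. Run the tiny operations before, between and after the visits, as needed. The makespan is at most $4n+1\le5n$.

*The No case.* Take a schedule of makespan $C$, discard the tiny operations, and align the rest within $[0,2C)$.

Whenever two or more jobs run together, none of them lies on a cycle of length 4 or 6, and every two have a common home. So exactly one site is a home of all of them. We call it the *active* site.

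An operation is *hosted* if its interval is contained in that of another operation. The active site is then constant throughout its interval. It is *at home* if it is hosted and the active site is its own home.

At most one operation at a time is not hosted. Suppose a hosted operation of stage $s$ is not at home. Then the active site is the home of another stage of the same job, so $a_s$ occurs in row $s$ of that site's matrix. This leaves at most $4r$ machines for such operations. Hence at most $4r+1$ running operations are not at home at any time.

Call the maximal intervals of at-home operations *epochs*. They are disjoint, and each has a single active site. In an epoch, keep one at-home operation of every task that has one there. This gives an aligned conflict-free schedule of a subset of $X$. By Lemma 3.2, these tasks have total length at most $5r$ times the length of the epoch.

For a task $x$, let $N_x$ be the number of its main operations that are not at home, plus the number of epochs in which it has an at-home operation. The last two paragraphs give
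$$\sum_{x\in X}p_xN_x\le2C(9r+1).\tag{5}$$

Suppose $N_x<Kn/8$ for some $x$. Give each site the list of starting times of those of its epochs in which $x$ has an at-home operation. Assign to each such operation the starting time of its epoch. The at-home operations of one job have different homes, so they lie in different epochs, and these times increase strictly along the job.

Fewer than $n/8$ lists have more than $K$ entries. Deleting these lists affects fewer than $rn/8$ operations. Also, fewer than $rn/8$ operations of $x$ are not at home. What remains is a service, contrary to Lemma 4.3.

So $N_x\ge Kn/8$ for every task. Since $\sum_xp_x=r^2$, inequality (5) yields
$$C\ge\frac{r^2Kn}{16(9r+1)}=\Omega\!\left(\frac{m^{2/3}}{\log^5m}\right)n .$$
For small enough $c$, an algorithm with the stated ratio would distinguish the two cases and place SAT in BPP. ∎

## 5 Concluding remarks

Under the stated assumptions, the best ratio for scheduling with a conflict graph on $m$ machines is $m^{2/3+o(1)}$ for the flow-shop, and $\Theta(\sqrt m)$ for identical machines and the open-shop. Prescribing the order of the operations thus makes the problem harder to approximate by a factor polynomial in $m$.

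It remains open whether the flow-shop lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone, and whether the factor $m^\varepsilon$ in Theorem 2.6 can be made polylogarithmic. Our constants are large, so the best ratios for small $m$ also remain open, including the two-machine flow-shop with arbitrary jobs and an arbitrary conflict graph.

## References

1. Y. Cai, G. Chen, Y. Chen, R. Goebel, G. Lin, L. Liu, A. Zhang. Approximation algorithms for two-machine flow-shop scheduling with a conflict graph. arXiv:1803.02862, 2018.
2. M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, M. Li. Approximation algorithms for directed Steiner problems. *J. Algorithms* 33, 1999.
3. G. Even, M. M. Halldórsson, L. Kaplan, D. Ron. Scheduling with conflicts: online and offline algorithms. *J. Scheduling* 12, 2009.
4. T. Ezra, M. Feldman, M. Schlesinger. On the (in)approximability of combinatorial contracts. *ITCS* 2024; arXiv:2311.18425.
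5. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.
6. U. Feige, C. Scheideler. Improved bounds for acyclic job shop scheduling. *Combinatorica* 22, 2002.
7. M. R. Garey, R. L. Graham. Bounds for multiprocessor scheduling with resource constraints. *SIAM J. Comput.* 4, 1975.
8. V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, M. Charikar. Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM J. Comput.* 40, 2011.
9. E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. *STOC* 2003.
10. F. T. Leighton, B. M. Maggs, S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.
11. N. Littlestone, M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
12. M. Mastrolilli, O. Svensson. Hardness of approximating flow and job shop scheduling problems. *J. ACM* 58, 2011.
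13. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
14. D. B. Shmoys, C. Stein, J. Wein. Improved approximation algorithms for shop scheduling problems. *SIAM J. Comput.* 23, 1994.
15. N. E. Tellache, A. Azerine. Minimizing the makespan in job shop scheduling under conflict graph constraints. arXiv:2609.04161, 2026.
16. N. E. H. Tellache, M. Boudhar. Flow shop scheduling problem with conflict graphs. *Ann. Oper. Res.* 261, 2018.
17. D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3, 2007.
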